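# ROUND COMPLEXITY OF CONVEX OPTIMIZATION OVER A GENERAL GROUND-SET IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$G_P:\qquad \text{minimize}_x\ \ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\in P,$$

where the closed convex set $P\subset\Re^n$ has a $\vartheta$-self-concordant barrier. Freund showed that $O(\sqrt\vartheta\,L)$ Newton steps solve $G_P$, where $L$ is logarithmic in $\vartheta$, the accuracy, and certain geometric measures. We show that for general ground-sets, with $\vartheta$ large and $n\ge(\vartheta L)^{12}$, this count cannot be improved even if Newton steps are replaced by far more powerful operations.

One party holds $(A,b)$, another holds $P$, and both have unlimited computing power and shared randomness. In each round the first sends $n^2/(\vartheta L)^6$ bits and the second sends $2^{n/(\vartheta L)^6}$ bits. For homogeneous equations and ground-sets lying between the balls of radii $1$ and $R\ge\vartheta$, the worst-case number of rounds needed to reach accuracy $\epsilon\le1$ is $\Theta(\sqrt\vartheta\,L)$, where $L=\ln(R/\epsilon)$. We also prove an $\Omega(\sqrt\vartheta\ln g)$ bound for the feasibility problem, when Freund's measure is bounded by $g\ge\vartheta^2$. The hard ground-sets are specially constructed; they are not standard cones.

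**AMS Subject Classification:** 90C25, 90C51, 90C60, 68Q11

**Keywords:** Convex Optimization, Complexity, Barrier Method, Lower Bound, Communication

## 1 Introduction, Motivation, and Main Result

The problem

$$G_P:\qquad z^*:=\min\{c^Tx \mid Ax=b,\ x\in P\}$$

consists of two parts, an affine space and a *ground-set* $P\subset\Re^n$. Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is the ball of radius $r$ about $x$. Given a $\vartheta$-self-concordant barrier $F_P$ for $P$, a reference point $x^r$, and a point $x^0\in\operatorname{int}P$, the algorithms of Freund [8] compute an $\epsilon$-optimal solution in

$$O\left(\sqrt\vartheta\,\ln\left(\vartheta+g+D_\epsilon+\frac{\|c\|}{\epsilon}+\|x^0-x^r\|+\frac1{\operatorname{dist}(x^0,\partial P)}\right)\right)\tag{1}$$

Newton steps. The geometric measures $g$ and $D_\epsilon$ are recalled below.

Does (1) describe the problem, or only Newton's method? In a Newton step the two parts of $G_P$ exchange very little: the ground-set supplies a quadratic model, and the affine space returns one point. An algorithm could instead use high-order models, projections onto $P$, or large polyhedral approximations of $P$. It could also use random sketches of $A$, or solve auxiliary convex programs over the affine space. A lower bound for one such operation says nothing about the others.

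We prove a lower bound that allows arbitrary computation on each part and limits only the length of what passes between them. The bound matches (1).

### 1.1 Protocols and Rounds

There are two parties. Alice knows $(A,b)$, Bob knows $P$ and $F_P$, and both know $c$ and the parameters of the problem class. In a *round*, Alice sends $m_A$ bits and Bob replies with $m_B$ bits. A message is any measurable function of the sender's input, the earlier messages, and shared random bits.

A *protocol* runs for a fixed number of rounds, after which Alice announces a point. For optimization, it succeeds if that point is feasible and has objective value at most $z^*+\epsilon$.

### 1.2 The Geometry Measures

The measures of [8] are

$$g:=\min\left\{\frac{\max\{\|x-x^r\|,1\}}{\min\{\rho,1\}}\ \Big|\ Ax=b,\ B(x,\rho)\subset P\right\}$$

and $D_\epsilon$, the largest distance from $x^r$ to an $\epsilon$-optimal solution. We always take $x^r=x^0=0$.

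Let $\mathcal C(n,\vartheta,R)$ be the class of instances in $\Re^n$ for which

$$b=0,\qquad \|c\|=1,\qquad B(0,1)\subset P\subset B(0,R),$$

and $F_P$ is a $\vartheta$-self-concordant barrier. Here the reference point is feasible, $g=1$, and $D_\epsilon\le R$. For $R\ge\vartheta$ and $\epsilon\le1$, the bound (1) is therefore $O(\sqrt\vartheta\ln(R/\epsilon))$.

### 1.3 Main Result

Given $\vartheta$ and $L$, we assume the following dimension and message lengths:

$$n\ge(\vartheta L)^{12},\qquad m_A=\left\lfloor \frac{n^2}{(\vartheta L)^6}\right\rfloor,\qquad m_B=\left\lfloor 2^{\,n/(\vartheta L)^6}\right\rfloor .\tag{2}$$

Below, $c_1,c_2,\vartheta_0$ are positive absolute constants.

**Theorem 1.1** *Let $R\ge\vartheta\ge\vartheta_0$, $0<\epsilon\le1$, and $L=\ln(R/\epsilon)$, and assume (2).*

*(i) A deterministic protocol with at most $c_2\sqrt\vartheta\,L$ rounds finds an $\epsilon$-optimal solution of every instance in $\mathcal C(n,\vartheta,R)$.*

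*(ii) Every protocol that succeeds with probability at least $1/10$ on each instance in $\mathcal C(n,\vartheta,R)$ has at least $c_1\sqrt\vartheta\,L$ rounds.*

The dependence of (1) on $g$ is also necessary.

**Theorem 1.2** *Let $\vartheta\ge\vartheta_0$, $\bar g\ge\vartheta^2$, and $L=\ln\bar g$, and assume (2). Consider the instances with a $\vartheta$-self-concordant barrier, $B(0,1)\subset P\subset B(0,\vartheta)$, and $g\le\bar g$. Every protocol that finds a feasible solution of each with probability at least $1/10$ has at least $c_1\sqrt\vartheta\,L$ rounds.*

Theorem 1.1 applies to all oracles whose queries and answers fit in the messages.

**Corollary 1.1** *Under the hypotheses of Theorem 1.1, consider randomized algorithms with success probability at least $1/10$.*

*(i) Fix any oracle for $(P,F_P)$ with $m_A$-bit queries and $m_B$-bit answers. An algorithm that knows $A$ needs at least $c_1\sqrt\vartheta\,L$ calls in the worst case over $\mathcal C(n,\vartheta,R)$.*

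*(ii) Fix any oracle for $A$ with $m_B$-bit queries and $m_A$-bit answers. There is a single pair $(P,c)$ from this class for which every algorithm, even one designed for $(P,c)$, needs at least $c_1\sqrt\vartheta\,L$ calls in the worst case over $A$.*

In (ii), one call may solve a large batch of Newton systems to high precision, each in a different and arbitrary metric.

### 1.4 Comments and Discussion

#### 1.4.1 General Comments

Limits of the kind in (2) are unavoidable. Alice can describe her entire subspace to the required accuracy with $O(n^2(L+\ln n))$ bits, and Bob can describe $P$ with $2^{O(nL)}$ bits. After either message, a constant number of rounds suffices.

The results have three restrictions.

- The dimension is a large polynomial in $\vartheta L$.
- Messages are finite strings, so oracles that return exact real numbers are not covered.
- The hard ground-sets have very long descriptions. We prove nothing about the nonnegative orthant or the semidefinite cone.

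#### 1.4.2 Relation to Earlier Lower Bounds

Todd and Ye [16], Nesterov and Todd [13], and Allamigeon, Gaubert and Vandame [1] bound the iteration counts of specified families of interior-point methods. Freund and Vera [9] relate problem geometry to complexity for the separation oracle. For linear equations accessed by matrix-vector products, tight randomized bounds appear in [6] and [15]. Each of these results fixes the operations that a method may use.

Arjevani and Shamir [2] prove lower bounds on rounds for distributed convex minimization; their multi-round bounds assume a structural restriction on the vectors a machine may form. Assadi, Karpov and Zhang [3] prove trade-offs between rounds and bits for linear programs of low dimension, and Vempala, Wang and Woodruff [17] study total communication. We know of no earlier lower bound in terms of $\vartheta$ for unrestricted protocols.

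#### 1.4.3 On the Construction

The hard instance is a chain of $T$ links. At link $j$, Bob has a long dictionary of pairs of vectors. His ground-set makes it cheap to carry a signal from the first vector of a pair to the second. Between consecutive links, Alice has a rotation.

The optimal solution follows one pair $(\alpha_j,\beta_j)$ through each link. Alice needs $\beta_j$ to compute $\alpha_{j+1}$, and Bob needs $\alpha_{j+1}$ to look up $\beta_{j+1}$. Each link therefore takes a round.

The signal decays by a factor $1-\Theta(1/k)$ per link, so accuracy $\epsilon$ exposes about $k\ln(1/\epsilon)$ links. A single link costs $O(k)$ in the barrier parameter. The main geometric step is to show that the whole chain costs only $O(k^2)$, however long it is.

Chains of this general kind go back to Nemirovsky and Yudin [10], and alternating look-ups are a form of pointer chasing [14]. Exponentially many nearly orthogonal directions with thresholds were used for another purpose by Feldman [7].

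## 2 Summary of Interior-Point Methodology

We write $\phi'[h]$, $\phi''[h]$, $\phi'''[h]$ for the derivatives of $\phi$ along a direction $h$. The letter $C$ denotes absolute constants that may change from line to line.

Call a smooth function *$K$-concordant at a point* if $\phi''[h]\ge0$ and $|\phi'''[h]|\le K\phi''[h]^{3/2}$ there for every $h$. Sums preserve this property, and multiplication by $a>0$ replaces $K$ by $K/\sqrt a$. A $\vartheta$-self-concordant barrier is a function on $\operatorname{int}P$ that is everywhere $2$-concordant, tends to $+\infty$ at $\partial P$, and satisfies $F'[h]^2\le\vartheta F''[h]$.

We need a pointwise form of the partial minimization rule of [12].

**Proposition 2.1** *Let $W(z,s)$ be smooth, with $s$ scalar, and let $s(z)$ be a smooth solution of $W_s=0$. The first three derivatives of $W(z,s(z))$ along $h$ equal those of $W$ along $\hat h:=(h,s'(z)h)$.*

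**Proof:** Apply the chain rule on the curve $\tau\mapsto(z+\tau h,s(z+\tau h))$. Its second and third derivatives are parallel to the $s$-axis. The terms containing them are therefore multiples of $W_s$ or of $W_s'[\hat h]$, both of which vanish. ∎

Put $\|h\|_x:=F_P''(x)[h]^{1/2}$. The following facts are standard; see [12] and Chapter 5 of [11].

- The unit ball of $\|\cdot\|_x$ about $x$ lies in $P$. If $B(x,r)\subset P$, then $\|\nabla F_P(x)\|\le\vartheta/r$ and $\|h\|_x\le(3\vartheta+1)\|h\|/r$.
- Let $x_q$ minimize $F_P(x)+q^Tx$ on $\ker A$, and let $\delta<1$ be the Newton decrement at $x$. A Newton step yields decrement at most $\delta^2/(1-\delta)^2$.
- If $\delta\le1/10$, then $\|x-x_q\|_{x_q}\le1/2$. If also $q=sc$ with $s>0$, then $x$ is $(2\vartheta/s)$-optimal.

**Proof of Theorem 1.1(i):** Alice runs the two-stage barrier method from $x=0$, keeping $\delta\le1/10$. She first takes $q=-s\bar q$, where $\bar q$ is Bob's rounding of $\nabla F_P(0)$, and decreases $s$ from $1$ until $\|q\|\le1/(40R)$. She then takes $q=sc$ and increases $s$ from $1/(40R)$ to $2\vartheta/\epsilon$.

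Each update multiplies $s$ by $1\pm1/(20\sqrt\vartheta)$, so there are $O(\sqrt\vartheta\,L)$ updates. After an update, or after the change of stage, $\delta\le1/5$. A Newton step gives $\delta\le1/16$, and a step with error at most $1/100$ in the local norm gives $\delta\le1/10$.

To take a step, Alice sends a rounding of $x$, and Bob returns the rounded gradient and Hessian there. It remains to bound the precision.

Always $\|q\|\le4\vartheta/\epsilon$. If $x_q\ne0$, let $(1+\Delta)x_q\in\partial P$ with $\Delta>0$, and put $\phi(r):=F_P(rx_q)$. Since $\phi''(r)\ge(1+\Delta-r)^{-2}$,

$$\frac1\Delta-1\le\phi'(1)-\phi'(0)\le\|q\|R+\vartheta R .$$

Now $P$ contains $B(x_q,\Delta/(1+\Delta))$, and it contains the ball of half that radius about $x$. Hence the eigenvalues of the Hessian at $x$ lie between $R^{-2}$ and $(R/\epsilon)^C$. The same holds if $x_q=0$. So $O(L+\ln n)$ bits per entry suffice, and the messages fit within (2). ∎

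## 3 A Ground-Set Built from Dictionaries

Fix integers $k\ge10$, $T\ge2$, $N\ge100$, and $M\ge1$, and put $\eta:=1/(200k^3)$. A *dictionary* is a list of $M$ pairs $(a_i,a_i')$ of unit vectors in $\Re^N$. It is *incoherent* if $|a_i^Ta_l|\le\eta$ and $|a_i'^Ta_l'|\le\eta$ whenever $i\ne l$.

The variables are a scalar $t$ and $x=(x_1,\dots,x_T)$, where $x_j=(v_j,u_j)\in\Re^N\times\Re^N$. Given rotations $U_1,\dots,U_{T-1}$, the equations are

$$v_{j+1}=U_ju_j,\qquad j=1,\dots,T-1.\tag{3}$$

Pairs $(\alpha_j,\beta_j)$, $j=1,\dots,T$, form a *chain* if $\alpha_1=e_1$ and $\alpha_{j+1}=U_j\beta_j$ for $j<T$.

**Theorem 3.1** *There exist a unit vector $c$ and numbers $z^*\le-2$ and $d\ge\frac k2e^{-6T/k}$, depending only on $k,T,N$, with the following property. Any incoherent dictionaries $\mathcal D_1,\dots,\mathcal D_T$ determine a closed convex set $P\subset\Re^{2NT+1}$ such that:*

*(i) $B(0,1)\subset P\subset B(0,Ck^2)$;*

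*(ii) $P$ has a $Ck^2$-self-concordant barrier;*

*(iii) if pairs $(\alpha_j,\beta_j)\in\mathcal D_j$ form a chain, then $G_P$ with equations (3) has optimal value $z^*$, and every $\epsilon$-optimal solution satisfies $\|u_T-d\beta_T\|^2\le Ck\epsilon$.*

We first treat a single link. Fix an incoherent dictionary and define its *atoms*

$$p_i:=(a_i,a_i')/\sqrt2,\qquad q_i:=(a_i,-a_i')/\sqrt2 .$$

Distinct atoms have inner product at most $\eta$ in absolute value, and $p_i^Tq_i=0$.

Let $\chi$ be a smooth even convex function that vanishes on $[-1,1]$ and equals $|r|-3/2$ for $|r|\ge2$. Define

$$\phi_\pm''=(1\pm\chi)^{-2},\qquad \phi_\pm(0)=\phi_\pm'(0)=0 .$$

Both functions are $2$-concordant, since $|\chi'|\le1$, and both equal $r^2/2$ on $[-1,1]$. We have $1\le\phi_+'(k)\le3$. The domain of $\phi_-$ is $(-5/2,5/2)$, and $\phi_-$ tends to $+\infty$ at its ends.

On $\Omega:=\{x\in\Re^{2N}\mid\|x\|<10k,\ |q_i^Tx|<5/2\text{ for all }i\}$ define

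$$f(x):=\tfrac12\left(1+\tfrac2k\right)\|x\|^2+\sum_{\text{atoms }w}\left[\phi_w(w^Tx)-\tfrac12(w^Tx)^2\right],$$

where $\phi_w=\phi_+$ for $w=p_i$ and $\phi_w=\phi_-$ for $w=q_i$.

**Proposition 3.1** *The function $f$ is $2$-concordant on $\Omega$. It satisfies $f(x)\ge\|x\|^2/(2k)$, and it tends to $+\infty$ when some $|q_i^Tx|$ tends to $5/2$.*

**Proof:** For any set $J$ of atoms, Gershgorin's theorem gives $\sum_{w\in J}(w^Th)^2\le(1+\eta|J|)\|h\|^2$. If $200k^2$ atoms had $|w^Tx|\ge1$, we would get $200k^2\le(1+1/k)100k^2$, which is false. So the set $J$ of such atoms has $\eta|J|\le1/k$. Near $x$, the function $f$ is then $\sum_{w\in J}\phi_w(w^T\cdot)$ plus a quadratic form with Hessian at least $I/k$. All three claims follow. ∎

We next let $f$ choose its own scale, by a variant of Amemiya's formula for Orlicz norms. We also add a coordinate $y$ that will control smoothing. For $z=(x,y)$ put

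$$\bar f(z):=f(x)+\tfrac12y^2,\qquad \gamma:=\tfrac1{100},\qquad \mu(s):=11k\,s^{-\gamma},\qquad \omega(s):=s^2\mu(s),$$

$$W(z,s):=\omega(s)\exp\left(\frac{\bar f(z/s)}{\mu(s)}\right),\qquad \Gamma(z):=\min\{W(z,s)\mid s>1/3,\ x/s\in\Omega\}.$$

The slow decay of $\mu$ is what will make the barrier parameter independent of $T$.

**Lemma 3.1** *On the half-space $y>\sqrt{11k}$, the function $\Gamma$ is well defined, smooth, and convex. The minimum is attained at the only solution $s$ of*

$$\nabla\bar f(w)^Tw-\gamma\bar f(w)=(2-\gamma)\mu(s),\qquad w:=z/s,\tag{4}$$

*and there $\bar f(w)\le3\mu(s)$. Furthermore:*

*(i) $0\le\Gamma_y\le Cy$ and $\Gamma_{yy}\le C$;*

*(ii) if $r>0$ and $y^2\ge11k\,r^{2-\gamma}$, then $\Gamma$ is $(C/r)$-concordant at $z$;*

*(iii) $\|x\|^2/(2k)\le\Gamma(z)\le C(k\|x\|^2+y^2)$.*

We postpone the proof to the end of the section. The next lemma describes how a signal passes through a link.

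**Lemma 3.2** *There are numbers depending only on $k$,*

$$r_0\in[k/2,k],\qquad \kappa\in[e^{-6/k},1-1/k],\qquad y_0\in(\sqrt{11k},\sqrt{22k}\,],\qquad \lambda\in[1,C],$$

*such that for every pair $(a,a')$ of the dictionary, the point $x=(v,u):=r_0(a,\kappa a')$ satisfies*

$$\nabla_x\Gamma(x,y_0)=\lambda(v,-u).$$

*The value $\Gamma(x,y_0)$ depends only on $k$.*

**Proof:** Let $p,q$ be the atoms of the pair, and let $x=kp+\ell q$ with $1\le\ell<5/2$. Every other atom $w$ has $|w^Tx|<1$. Hence $x\in\Omega$ and $\nabla f(x)=f_pp+f_qq$, where

$$f_p=\phi_+'(k)+2\in[3,5],\qquad f_q=\phi_-'(\ell)+2\ell/k .$$

By continuity we can choose $\ell$ so that $\ell f_q=kf_p$. Put $r_0:=(k+\ell)/\sqrt2$ and $\kappa:=(k-\ell)/(k+\ell)$. These lie in the stated ranges, $x=r_0(a,\kappa a')$, and

$$\nabla f(x)=\frac{f_q}k(\ell p+kq)=\frac{f_p}{\ell}(v,-u).$$

By convexity, $0\le f(x)\le\nabla f(x)^Tx=2kf_p\le10k$. Therefore (4) holds with $s=1$ for

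$$y_0^2:=22k-\frac{2kf_p-\gamma f(x)}{1-\gamma/2}\in(11k,22k].$$

At this point $\nabla_x\Gamma=\nabla_xW=E\,\nabla f(x)$, where $E=\exp(\bar f/\mu)\in[1,e^3]$. Take $\lambda:=Ef_p/\ell$. ∎

We now join the links. Let $\Gamma_j$ be built from $\mathcal D_j$, and put

$$\rho_j:=\kappa^{j-1},\qquad Y(r):=y_0(1+r^4)^{(2-\gamma)/8}.$$

For $\theta\ge0$ define

$$\Psi(x,\theta):=\sum_{j=1}^T\rho_j^2\,\Gamma_j\!\left(\frac{x_j}{\rho_j},\,Y\!\left(\frac{\theta}{\rho_j}\right)\right)+\frac\lambda2\|u_T\|^2+\nu\theta^2,\qquad \Phi(x):=\Psi(x,0).\tag{5}$$

Here $\nu$ is a sufficiently large absolute constant times $k^2$. We regard $\Psi(\cdot,\theta)$ as $\Phi$ smoothed at scale $\theta$.

**Lemma 3.3** *For $\theta>0$, the function $\Psi$ is $(C/\theta)$-concordant at $(x,\theta)$, and $2\nu\theta\le\Psi_\theta\le3\nu\theta$.*

This proof is also postponed.

**Proof of Theorem 3.1:** By Lemma 3.1(iii) and $\sum_j\rho_j^2\le k$,

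$$\|x\|^2/(2k)\le\Phi(x)\le Ck\|x\|^2+Ck^2 .$$

Let $t_0$ be a sufficiently large constant times $k^2$, and set

$$P:=\{(x,t)\mid\Phi(x)\le t+t_0,\ t\le1\}.$$

Then (i) holds.

To prove (ii), put $S:=t+t_0-\Psi(x,\theta)$ and

$$F_0(x,t,\theta):=-\nu\ln S-\nu\ln\theta,\qquad F_1(x,t):=\min_\theta F_0(x,t,\theta).$$

If $\Phi(x)<t+t_0$, then $F_0$ is strictly convex in $\theta$ on a bounded interval and tends to $+\infty$ at both ends. So the minimizer is unique, and it is smooth in $(x,t)$. With $\zeta:=\nu/S$, it satisfies $\zeta\Psi_\theta=\nu/\theta$. Lemma 3.3 then gives $\zeta\ge1/(3\theta^2)$, and consequently

$$|\zeta\Psi'''|\le C(\zeta\Psi'')^{3/2}\tag{6}$$

along every direction at the minimizer.

Along a direction $h$, write $a:=-S'/S$ and $\sigma:=h_\theta/\theta$. Then

$$F_0'=\nu(a-\sigma),\qquad F_0''=\zeta\Psi''+\nu(a^2+\sigma^2),\qquad F_0'''=\zeta\Psi'''+3a\zeta\Psi''+2\nu(a^3-\sigma^3).$$

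By (6), $F_0$ is $C$-concordant at the minimizer. Also $(F_0')^2\le2\nu F_0''$. Proposition 2.1 transfers both properties to $F_1$. Since $S+\nu\theta^2\le t+t_0-\Phi(x)$, the function $F_1$ tends to $+\infty$ as the right side tends to $0$. Thus $CF_1-\ln(1-t)$ is the required barrier.

To prove (iii), let $c$ be the unit vector in the direction of the linear function $t-\lambda r_0e_1^Tv_1$. The normalizing factor is at most $Ck$. Let

$$x_j^*=(v_j^*,u_j^*):=\rho_jr_0(\alpha_j,\kappa\beta_j).$$

This point satisfies (3). For any $x$ satisfying (3), orthogonality of $U_j$ gives $v_{j+1}^{*T}v_{j+1}=u_j^{*T}u_j$. By Lemma 3.2,

$$\nabla\Phi(x^*)^Tx=\lambda\sum_{j=1}^T\left(v_j^{*T}v_j-u_j^{*T}u_j\right)+\lambda u_T^{*T}u_T=\lambda r_0e_1^Tv_1 .$$

So $x^*$ minimizes $\Phi(x)-\lambda r_0e_1^Tv_1$ subject to (3). Also $\Phi(x^*)\le\Phi(0)+\lambda r_0^2\le t_0$, so the constraint $t\le1$ is inactive.

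By Lemma 3.2, the optimal value $z^*$ does not depend on the dictionaries or the rotations. The feasible point $(0,\Phi(0)-t_0)$ shows that $z^*\le-2$.

Finally, $\Phi-\frac\lambda2\|u_T\|^2$ is convex. Hence every $\epsilon$-optimal solution has $\frac\lambda2\|u_T-u_T^*\|^2\le Ck\epsilon$. Take $d:=r_0\kappa^T$. ∎

**Proof of Lemma 3.1:** The admissible values of $s$ form an open half-line. On it,

$$s\,\frac{\partial\ln W}{\partial s}=2-\gamma-\frac{\nabla\bar f(w)^Tw-\gamma\bar f(w)}{\mu(s)} .\tag{7}$$

So the stationary points are the solutions of (4). Since $\nabla\bar f(w)^Tw\ge\bar f(w)$, the expression (7) is negative whenever $\bar f(w)>3\mu(s)$.

This inequality holds near the left end of the half-line. There are three cases.

- If the end is $s=1/3$, then $\bar f/\mu\ge y^2/(2\omega)$, whose limit exceeds $3^{2-\gamma}/2>3$.
- If $\|x\|/s\to10k$, then $\liminf\bar f\ge50k$, whereas $\mu\le12k$.
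- If some $|q_i^Tx|/s\to5/2$, then $\bar f\to\infty$.

Put $Q(z):=\frac12((1+2/k)\|x\|^2+y^2)$. For $s\ge\|x\|$ we have

$$W(z,s)=\omega(s)\exp(Q(z)/\omega(s)),\tag{8}$$

which tends to $+\infty$ with $s$. Hence a minimizer exists, and $\bar f(w)\le3\mu(s)$ at every stationary point.

Consider a stationary point and a line $(z+\tau h,\,s(1+\sigma\tau))$ through it. Put

$$\psi(\tau):=\bar f\big(w+\tau(h/s-\sigma w)\big)/\mu(s).$$

On this line,

$$\ln W=\text{const}+(2-\gamma)\ln(1+\sigma\tau)+(1+\sigma\tau)^\gamma\,\psi\!\left(\frac{\tau}{1+\sigma\tau}\right).$$

Let $\psi_i$ be the $i$th derivative of $\psi$ at $0$, and let $\Delta^2:=\sigma^2+\psi_1^2+\psi_2$. We have $0\le\psi_0\le3$, and Proposition 3.1 gives $|\psi_3|\le2\sqrt\mu\,\Delta^3$. Differentiation yields

$$\begin{aligned}
(\ln W)'&=2\sigma+\psi_1+\gamma\sigma(\psi_0-1),\\
(\ln W)''&=\psi_2-2\sigma^2-2\sigma\psi_1+\gamma\left(\sigma^2+2\sigma\psi_1-(1-\gamma)\sigma^2\psi_0\right),\\
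|(\ln W)'''-\psi_3|&\le C\Delta^3 .
\end{aligned}$$

It follows that

$$\frac{W''}W\ge\psi_2+2\sigma^2+2\sigma\psi_1+\psi_1^2-13\gamma(\sigma^2+\psi_1^2)\ge\frac{\Delta^2}4,\qquad \frac{|W'''|}W\le C(1+\sqrt\mu)\Delta^3.\tag{9}$$

Here we used that the form $2\sigma^2+2\sigma\psi_1+\psi_1^2$ has least eigenvalue $(3-\sqrt5)/2>0.38$.

In particular, $W_{ss}>0$ at every stationary point. So there is only one, and it depends smoothly on $z$. Since $W\ge s^2\mu$, Proposition 2.1 and (9) show that $\Gamma$ is convex and is $C(1+\mu^{-1/2})/s$-concordant at $z$.

We now prove (ii). From $y^2/2\le s^2\bar f(w)\le3\omega(s)$ we get $s\ge r/3$. This settles the case $\mu(s)\ge1/6$. If $\mu(s)<1/6$, then $f(x/s)<1/2$, so $\|x\|<s$. By (8), $\Gamma=eQ$ near $z$, and its third derivative vanishes.

For (i), let $E:=\exp(\bar f(w)/\mu)\le e^3$. Then $\Gamma_y=W_y=Ey$, and $\Gamma_{yy}\le W_{yy}=E(1+y^2/\omega)\le7e^3$.

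For (iii), the lower bound follows from $W\ge s^2\bar f(z/s)$ and Proposition 3.1. For the upper bound, use (8) at the least $s\ge\max\{1,\|x\|\}$ with $\omega(s)\ge Q(z)$. This gives $\Gamma(z)\le e\max\{11k,\,11k\|x\|^2,\,Q(z)\}$. ∎

**Proof of Lemma 3.3:** Put $r_j:=\theta/\rho_j$ and $\nu_j:=k\min\{r_j^2,r_j^{-\gamma}\}$. The $r_j$ form a geometric progression with ratio $1/\kappa$. Hence, for every $\theta$ and $T$,

$$\sum_j\nu_j\le k\left(\frac1{1-\kappa^2}+\frac1{1-\kappa^\gamma}\right)\le Ck^2.\tag{10}$$

For $r\le1$ we have $Y\le C\sqrt k$ and $|Y^{(i)}|\le C\sqrt k\,r^{4-i}$ for $i=1,2,3$. For $r\ge1$ we have $|Y^{(i)}|\le C\sqrt k\,r^{1-\gamma/2-i}$ for $i=0,\dots,3$. Thus, at $r=r_j$, each of

$$YY'/r,\qquad Y|Y''|,\qquad rY|Y'''|,\qquad (rY'')^2$$

is at most $C\nu_j$.

Let $\Psi_j$ be the $j$th term of the sum in (5). By Lemma 3.1(i),

$$0\le\partial_\theta\Psi_j=\rho_j(\Gamma_j)_yY'\le C\nu_j\theta .$$

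Together with (10) and the choice of $\nu$, this proves the bounds on $\Psi_\theta$.

Fix a direction $(h,h_\theta)$. Put $\hat h_j:=(h_j,Y'(r_j)h_\theta)$ and $\Delta_j^2:=\Gamma_j''[\hat h_j]$. The chain rule gives

$$\begin{aligned}
\Psi_j''&=\Delta_j^2+(\Gamma_j)_yY''h_\theta^2,\\
\Psi_j'''&=\frac{r_j}\theta\left(\Gamma_j'''[\hat h_j]+3Y''h_\theta^2\;e_y^T\nabla^2\Gamma_j\,\hat h_j+(\Gamma_j)_yY'''h_\theta^3\right).
\end{aligned}$$

The first identity and (10) imply $\Psi''\ge\sum_j\Delta_j^2+\nu h_\theta^2$.

In the second, Lemma 3.1(ii) applies with $r=r_j$, because $Y(r)^2\ge11k\,r^{2-\gamma}$. Also $|e_y^T\nabla^2\Gamma_j\hat h_j|\le C\Delta_j$, by Lemma 3.1(i) and the Cauchy–Schwarz inequality. Therefore

$$|\Psi'''|\le\frac C\theta\sum_j\left(\Delta_j^3+\sqrt{\nu_j}\,\Delta_jh_\theta^2+\nu_j|h_\theta|^3\right)\le\frac C\theta\Big(\sum_j\Delta_j^2+\nu h_\theta^2\Big)^{3/2}.\qquad∎$$

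## 4 Complexity of Following a Chain

Let $U=(U_1,\dots,U_{T-1})$ consist of independent Haar-distributed rotations. Let $\beta=(\beta_1,\dots,\beta_T)$ consist of independent uniform unit vectors, independent of $U$. Set $\alpha_1:=e_1$, $\alpha_{j+1}:=U_j\beta_j$, and $\xi_j:=(\alpha_j,\beta_j)$.

For $0\le s\le T$, define a distribution $\mathbb P_s$ as follows. Fill the dictionaries $\mathcal D=(\mathcal D_1,\dots,\mathcal D_T)$ with independent uniform unit vectors. Then, for each $j\le s$, overwrite a uniformly chosen entry of $\mathcal D_j$ with $\xi_j$. Alice receives $U$ and Bob receives $\mathcal D$. Under $\mathbb P_T$, the dictionaries contain a chain.

**Theorem 4.1** *Suppose that*

$$\Lambda\ge100T,\qquad M\ge e^{4\Lambda},\qquad m_A\le\frac{N\Lambda}{100T^2},\qquad m_B\le e^\Lambda .$$

*If Alice announces a unit vector $u$ after $T-1$ rounds, then $\mathbb P_T(u^T\beta_T\ge1/2)\le1/20$.*

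**Proof:** By fixing the shared random bits, we may assume that the protocol is deterministic. Let $\Pi_r$ be the transcript of the first $r$ rounds. Let $\delta_r$ be the total variation distance between the laws of $(U,\beta,\Pi_r)$ under $\mathbb P_r$ and $\mathbb P_{r+1}$. Then $\delta_0=0$. We claim that

$$\delta_r\le\delta_{r-1}+0.04/T,\qquad r=1,\dots,T-1.\tag{11}$$

The claim implies the theorem. Under $\mathbb P_{T-1}$, the vector $\beta_T$ is independent of $(U,\Pi_{T-1})$, and hence of $u$. By Proposition A.1, the probability in question is at most $e^{-N/8}+\delta_{T-1}\le1/20$.

Fix $r$. The inputs that produce a given $r$-round transcript $\Pi$ form a product set $\mathcal A_\Pi\times\mathcal B_\Pi$, and $\mathcal A_\Pi$ does not depend on Bob's last message. Thus

$$\mathbb P_s(\Pi_r=\Pi\mid U,\beta)=\mathbf 1[U\in\mathcal A_\Pi]\;w_s(\Pi,\xi_{\le s}),\tag{12}$$

where $w_s$ is the probability of $\mathcal B_\Pi$ when $\xi_1,\dots,\xi_s$ are planted.

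Put $Z:=(\Pi_r,\xi_{\le r})$. All densities below are relative to uniform probability measure, and $I$ denotes mutual information in nats.

*Bob has revealed little about a typical entry.* By (12) and Bayes' rule,

$$\psi_Z(\xi):=\frac{w_{r+1}(\Pi_r,\xi_{\le r},\xi)}{w_r(\Pi_r,\xi_{\le r})}$$

is the conditional density under $\mathbb P_r$, given $Z$, of a uniformly chosen entry of $\mathcal D_{r+1}$.

Under $\mathbb P_r$, the dictionary $\mathcal D_{r+1}$ is independent of $U$, $\beta$, and the other dictionaries. These variables and Bob's messages determine $Z$. Hence $I(\mathcal D_{r+1};Z)\le Tm_B$.

The $M$ entries are independent, so their individual mutual informations with $Z$ sum to at most $Tm_B$. Convexity of relative entropy and Pinsker's inequality give

$$\mathbb E_r\int(1-\psi_Z(\xi))_+\,d\xi\le\sqrt{Tm_B/M}.\tag{13}$$

*Alice has revealed little about the next vector.* Let $\varphi_Z$ be the conditional density of $\alpha_{r+1}$ under $\mathbb P_r$, given $Z$. By (12), it is obtained from the law of $(U,\beta)$ by conditioning on $\xi_{\le r}$ and on $U\in\mathcal A_{\Pi_r}$. It does not depend on Bob's last message, so $\varphi_Z(\alpha_{r+1})$ is a function of $(U,\beta,\Pi_{r-1})$.

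We estimate this function under $\mathbb P_{r-1}$. Let $Z'$ consist of $\Pi_{r-1}$, Alice's $r$th message, $\xi_{<r}$, and $\alpha_r$. By (12), the same $\varphi_Z$ is the conditional density of $U_r\beta_r$ under $\mathbb P_{r-1}$, given $(Z',\beta_r)$.

Under $\mathbb P_{r-1}$, the vector $\beta_r$ is independent of $(U,Z')$. Moreover, $U_r$ is independent of $(U_{<r},\beta_{<r},\mathcal D)$, and these variables together with Alice's messages determine $Z'$. Hence $I(U_r;Z')\le Tm_A$. Applying Proposition A.2 to the law of $U_r$ given $Z'$ yields

$$\mathbb E_{r-1}\ln\varphi_Z(\alpha_{r+1})\le2Tm_A/N .$$

The negative part of this logarithm has expectation at most $1$, because $-\varphi\ln\varphi\le1$. Markov's inequality and the definition of $\delta_{r-1}$ now give

$$\mathbb P_r\left(\varphi_Z(\alpha_{r+1})>e^\Lambda\right)\le\delta_{r-1}+\frac{2Tm_A/N+1}{\Lambda}\le\delta_{r-1}+\frac{0.03}T.\tag{14}$$

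*Planting one more pair.* By (12), $\delta_r=\mathbb E_r(1-\psi_Z(\xi_{r+1}))_+$. Under $\mathbb P_r$, given $Z$, the pair $\xi_{r+1}$ has density $\varphi_Z(\alpha_{r+1})$, since $\beta_{r+1}$ is independent and uniform. Split the expectation according to the event in (14), and use (13):

$$\delta_r\le\delta_{r-1}+\frac{0.03}T+e^\Lambda\sqrt{\frac{Tm_B}M}\le\delta_{r-1}+\frac{0.03}T+\sqrt T\,e^{-\Lambda/2}.$$

This proves (11). ∎

## 5 Complexity of Computing ε-optimal and Feasible Solutions of $G_P$

**Proof of Theorem 1.1(ii):** It suffices to treat $R=\vartheta$. Indeed, dilation by $R/\vartheta$ maps $\mathcal C(n,\vartheta,\vartheta)$ into $\mathcal C(n,\vartheta,R)$, and it turns accuracy $\epsilon\vartheta/R$ into $\epsilon$. This leaves $L$ unchanged.

Let $k$ be the largest integer with $Ck^2+1\le\vartheta$, where $C\ge1$ is the constant of Theorem 3.1. Put

$$T:=\left\lfloor\frac k{24}\ln\frac k\epsilon\right\rfloor,\qquad N:=\left\lfloor\frac{n-1}{2T}\right\rfloor,\qquad \Lambda:=\frac{N\eta^2}{24},\qquad M:=\lceil e^{4\Lambda}\rceil .$$

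Then $T=\Theta(\sqrt\vartheta\,L)$, and

$$\Lambda\ge\frac n{C\vartheta^{7/2}L},\qquad \frac{N\Lambda}{100T^2}\ge\frac{n^2}{C\vartheta^5L^4}.$$

For $\vartheta_0$ large, (2) therefore implies the hypotheses of Theorem 4.1.

Draw $(U,\mathcal D)$ from $\mathbb P_T$. Of any two entries of a dictionary, at least one is uniform and independent of the other. By Proposition A.1, all dictionaries are incoherent except with probability at most

$$2TM^2e^{-N\eta^2/2}\le8Te^{-4\Lambda}\le0.01 .$$

When they are incoherent, give Alice the equations (3) and give Bob the set $P$ of Theorem 3.1. If $n>2NT+1$, take the product of $P$ with a unit ball in the remaining coordinates. This adds at most $1$ to the radius and to the barrier parameter, so the instance belongs to $\mathcal C(n,\vartheta,\vartheta)$. When the dictionaries are not incoherent, let Bob send zeros.

We have $d^2\ge\frac14k^2\sqrt{\epsilon/k}$. By Theorem 3.1(iii), every $\epsilon$-optimal solution satisfies $\|u_T-d\beta_T\|^2\le Ck\epsilon\le d^2/4$, for $k$ large. Hence

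$$u_T^T\beta_T\ge\tfrac{\sqrt3}2\|u_T\|>0.\tag{15}$$

A protocol with fewer than $T$ rounds and success probability $1/10$ would let Alice achieve (15) with probability at least $0.099$. This contradicts Theorem 4.1. ∎

**Proof of Theorem 1.2:** Use the preceding instances with $R=\vartheta$ and $\epsilon:=\vartheta^2/\bar g$. Then $\ln(\vartheta/\epsilon)$ lies between $\frac12\ln\bar g$ and $\ln\bar g$, so the hypotheses of Theorem 4.1 still hold.

Append the equation stating that the objective equals $z^*+\epsilon$. Since $z^*$ depends only on the parameters, this tells Alice nothing about $\mathcal D$. Every feasible point is now $\epsilon$-optimal for the original problem, so it satisfies (15).

Multiply an optimal solution of the original problem by $1-\epsilon/|z^*|$. The resulting point satisfies all the equations and has norm at most $\vartheta$. Because $B(0,1)\subset P$, the ball about it of radius $\epsilon/|z^*|\ge\epsilon/\vartheta$ lies in $P$. Thus $g\le\vartheta^2/\epsilon=\bar g$, and the same contradiction follows. ∎

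**Proof of Corollary 1.1:** For (i), Alice runs the algorithm and Bob evaluates the oracle.

For (ii), use the distribution from the proof of Theorem 1.1(ii). Consider deterministic algorithms that make $T-2$ calls and output a point of a fixed $1/4$-net of the unit sphere in $\Re^N$, of size at most $9^N$. There are finitely many such algorithms.

For each $\mathcal D$, let Bob run the one that maximizes the conditional probability, given $\mathcal D$, that its output $u$ satisfies $u^T\beta_T\ge1/2$. Alice evaluates the oracle, and Bob's last message is $u$. This protocol has $T-1$ rounds. By Theorem 4.1, the maximal conditional probability has average at most $1/20$. It is therefore below $1/10$ for some incoherent $\mathcal D$.

Let $P$ be the corresponding ground-set. By (15), an $\epsilon$-optimal solution yields a net point $u$ with $u^T\beta_T\ge1/2$. So no randomized algorithm with $T-2$ calls succeeds with probability $1/10$ for every $A$. ∎

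## APPENDIX

The first proposition is the standard bound on spherical caps; see [4].

**Proposition A.1** *If $u$ is a unit vector and $\beta$ is uniform on the unit sphere of $\Re^N$, then $\mathbb P(u^T\beta\ge a)\le e^{-Na^2/2}$ for $a\ge0$.*

The second follows from the entropy form of a Brascamp–Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey [5]. We recall the semigroup argument.

**Proposition A.2** *Let $N\ge3$, and let $U$ be a random element of $SO(N)$ with relative entropy $H$ with respect to Haar measure. For a unit vector $\beta$, let $H(\beta)$ be the relative entropy of $U\beta$ with respect to uniform measure. Then the average of $H(\beta)$ over the unit sphere is at most $2H/N$.*

**Proof:** It suffices to show that $\sum_iH(e_i)\le2H$ for every orthonormal basis $(e_i)$, and then to average over bases. By smoothing and lower semicontinuity, we may assume that $U$ has a smooth positive density.

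Let $X_{ij}$ denote differentiation along right multiplication by rotations of the $(e_i,e_j)$-plane. Let $\varphi_t$ be the evolution of the density under the Laplacian $\sum_{i<j}X_{ij}^2$. Then

$$H=\int_0^\infty\sum_{i<j}\int\frac{(X_{ij}\varphi_t)^2}{\varphi_t}\,dU\,dt .$$

The density of $Ue_i$ is obtained by averaging over the rotations that fix $e_i$. This averaging commutes with the Laplacian, so the same formula expresses $H(e_i)$ in terms of the averaged density. Only the pairs containing $i$ contribute.

By convexity, and the invariance of $\sum_{j\ne i}(X_{ij}\,\cdot)^2$ under these rotations, their contribution is at most that of the same pairs in the formula for $H$. When we sum over $i$, each pair is counted twice. ∎
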